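# Metadeliberation Auctions with Improvable Values: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that one resource is for sale, and that each bidder can first do costly research that may raise its value for it. Assume that research processes are independent, run one at a time within the mechanism, and never lower a value, and that the future is discounted. Cavallo and Parkes (2008) showed that a Gittins index policy is then optimal. They also showed that their *metadeliberation auction* implements this policy in a within-period ex post equilibrium, is individually rational, and never runs a deficit. Their proof combines a pruning lemma, the Gittins index theorem and the dynamic-VCG theorem. We give a short proof, for bounded values and costs, that takes only Bellman's equation as given. A telescoping sum writes welfare as a constant minus nonnegative losses. The agent with the highest index can act at no loss, and letting it go first only removes, reduces or postpones the other losses. The same sum yields the incentive properties. It also covers deliberation about other agents' values, provided that research results cannot be fabricated.

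## Introduction

Picture several manufacturers that want the same patent. Each can run experiments to find a better use for it, but experiments cost money and delay the sale. The seller must decide who experiments next and when to sell, although only the manufacturers see the results. Cavallo and Parkes (2008) solved this problem for independent, sequential, discounted research that never lowers a value. Each agent discards the actions it would not take if it were alone, and the center repeatedly activates an agent whose remaining Markov chain has the highest Gittins index. That agent pays for the delay or exclusion it imposes on the others.

We give a self-contained proof of their main result, that this auction is optimal, incentive compatible, individually rational and free of deficits (their Theorems 3 and 4). We keep their assumptions and make boundedness of values explicit.

The idea is a change of accounting. Comparing two schedules of research is awkward because rewards have both signs, so a delay may help or hurt. We fix one number, the highest current index, and use it to replace rewards by *losses*. All losses are nonnegative, so delaying them can only help. Moreover, the leading agent incurs none until its index falls below that number. Moving its steps to the front of a schedule therefore does no harm.

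In an extension, we obtain their theorem on strategic deliberation (their Theorem 5) by adding two cases to the incentive argument. There we state explicitly that agents cannot fabricate research results.

**Related work.** Cavallo and Parkes defer the proof of their pruning lemma to a full version, and they cite the index theorem (Gittins & Jones 1974) and the dynamic-VCG theorem (Bergemann & Välimäki 2010). As they note, the pruning reduction is a case of a result of Glazebrook (1979).

The simplest earlier routes to the index policy that we know are these.

- Whittle (1980) solves each arm's retirement problem for every retirement reward and integrates a product of derivatives of the solutions. Scully and Terenin (2025) recast this as a verification of Bellman's equation for an expected maximum of surrogate values. Vu et al. (2026) give such a proof for finite-stage search.
- Weber (1992) charges each arm the running minimum of its index, bounds the reward of every policy by the charges, and then rearranges the charges. Kleinberg, Waggoner, and Weyl (2016) use this idea for auctions.
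- Tsitsiklis (1994) eliminates states by induction, which requires finite state spaces and a semi-Markov model.
- Choi (2026) treats one-step, undiscounted search by comparing regrets through the envelope theorem.

Our proof uses a single retirement reward at a time. It needs no convexity, derivative, surrogate distribution, running minimum or induction on states. Its comparison of two policies holds term by term on every sample path. This is the sense in which it is simpler.

Its ingredients have precedents. Moving the best arm's steps forward is the interchange idea of Gittins and Jones (1974) and of Varaiya, Walrand, and Buyukkoc (1985). Our additive function $\Phi$ is a Lagrangian bound of the kind in Whittle (1988), and to our recollection such a bound also underlies the proof of Tsitsiklis (1986). Identity (1) below is potential-based reward shaping (Ng, Harada, & Russell 1999). Lemma 1 amounts to checking Whittle's (1980) condition for superprocesses. The incentive argument is that of Groves (1973) and Bergemann and Välimäki, written out for this auction. Our contribution is to shape rewards at the highest current index, after which the interchange needs no estimate. We know of no earlier proof that does this.

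## The setting

Each agent $i\in I=\{1,\dots,n\}$ has a state $s_i$ in a Borel space $S_i$, for instance a finite or countable set, and two actions. *Allocation* $\alpha_i$ yields the value $v_i(s_i)\ge0$ and ends the process. *Deliberation* $\beta_i$ costs $c_i(s_i)\ge0$ and moves $i$ to a random state $s_i'$. All functions and transition laws are measurable, $v_i$ and $c_i$ are bounded, and the discount factor is $\gamma\in[0,1)$. The four assumptions are those of Cavallo and Parkes.

**Assumption 1** (Uncertainly improvable values). *From every state, $v_i(s_i')\ge v_i(s_i)$ with probability one.*

**Assumption 2.** *Given the past, the law of $s_i'$ depends only on $s_i$, and $\beta_i$ changes no other agent's state.*

**Assumption 3.** *No deliberation takes place before the mechanism starts.*

**Assumption 4.** *At most one action takes place in each period.*

Let $r(s,a)$ be the social reward of action $a$ in joint state $s$, so that $r(s,\alpha_i)=v_i(s_i)$ and $r(s,\beta_i)=-c_i(s_i)$. Let $V^\pi(s)$ be the expected discounted reward of policy $\pi$, and $V^*(s)$ its supremum over all policies. Write $V_i^*(s_i)$ for the optimal value with $i$ alone, and $V^*_{-i}(s_{-i})$ for the optimal value without $i$ (zero if $n=1$). Immediate allocation is always available, so all three optimal values are nonnegative.

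The only result we cite is **Bellman's equation** (Blackwell 1965): in a discounted decision process with Borel states, finitely many actions and bounded rewards, the optimal value $V$ is bounded and measurable and satisfies $V(s)=\max_a\{r(s,a)+\gamma\,\mathbb E V(s')\}$.

For a bounded function $f$ of the state, set to zero after allocation, define the *loss*
$$\ell_f(s,a)=f(s)-r(s,a)-\gamma\,\mathbb E[f(s')\mid s,a].$$
The terms $\gamma^tf(s^t)-\gamma^{t+1}f(s^{t+1})$ sum to $f(s^0)$. Hence every policy, however it depends on history, satisfies
$$V^\pi(s^0)=f(s^0)-\mathbb E\sum_t\gamma^t\,\ell_f(s^t,a^t),\tag{1}$$
where the sum ends with the allocation, if there is one.

Call $a$ *optimal at $s$* if $\ell_{V^*}(s,a)=0$. Bellman's equation says that $\ell_{V^*}\ge0$ and that every state has an optimal action. By (1), a policy that takes only optimal actions is optimal, and an optimal policy begins with an optimal action.

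## Background: Policies for multi-armed bandits

In each state of agent $i$, *retain* one action that would be optimal if $i$ were alone, resolving ties by any measurable rule. This divides $S_i$ into allocation states and deliberation states.

The *pruned chain* $(X_t)$ of agent $i$ is defined as follows. In a deliberation state $x$ it earns $\rho_i(x)=-c_i(x)$ and moves as under $\beta_i$. In an allocation state $x$ it stays forever and earns $\rho_i(x)=(1-\gamma)v_i(x)$ per period. Its total expected discounted reward from $x$ is $V_i^*(x)$. Its *Gittins index*, scaled by $1/(1-\gamma)$, is
$$g_i(x)=\sup_{\tau\ge1}\frac{\mathbb E_x\sum_{t<\tau}\gamma^t\rho_i(X_t)}{\mathbb E_x[1-\gamma^\tau]},$$
where $\tau$ ranges over stopping times, possibly infinite. In an allocation state, $g_i(x)=v_i(x)$.

Fix a number $m$, and let $W_i(x)$ be the value of the chain when one may retire at any time with the lump sum $m$:
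$$W_i(x)=\sup_{\tau\ge0}\ \mathbb E_x\Big[\sum_{t<\tau}\gamma^t\rho_i(X_t)+\gamma^\tau m\Big].$$
By Bellman's equation, $W_i=\max\{m,K_i\}$, where $K_i(x)=\rho_i(x)+\gamma\,\mathbb E_xW_i(X_1)$ is the same supremum taken over $\tau\ge1$. The denominators in the definition of $g_i$ lie in $[1-\gamma,1]$, so $K_i(x)-m$ has the same sign as $g_i(x)-m$. Thus
$$W_i(x)=m\ \text{ if } g_i(x)\le m,\qquad W_i(x)=K_i(x)\ \text{ if } g_i(x)\ge m.\tag{2}$$

## Background: Dynamic mechanism design

In each period the agents report to a center, which allocates the resource or asks one agent to deliberate, and then collects payments. An agent's utility is its discounted value minus its discounted costs and payments. An agent is *truthful* if it reports correctly, deliberates when asked, and consumes the resource on receiving it.

A deviating agent may misreport its model or state at any time. It may ignore a request to deliberate, in which case the period passes idle. It may also deliberate further after winning, before it consumes. By Assumption 4, it cannot deliberate while another agent acts.

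A mechanism is *incentive compatible in a within-period ex post Nash equilibrium* if, after any history and in any true joint state, truthfulness maximizes each agent's expected future utility when the others are truthful from then on. It is *individually rational* (IR) if this utility is nonnegative.

## Results: Efficient Computation

We first observe that $W_i$ dominates both of an agent's actions, including the pruned one.

**Lemma 1.** *Under Assumption 1, for every $m$ and every $x\in S_i$,*
$$W_i(x)\ge v_i(x)\qquad\text{and}\qquad W_i(x)\ge-c_i(x)+\gamma\,\mathbb E W_i(x').$$
*If $g_i(x)\ge m$, the inequality for the retained action is an equality.*

*Proof.* Never retiring gives $W_i\ge V_i^*\ge v_i$. In a deliberation state, the remaining claims are $W_i\ge K_i$ and (2).

In an allocation state, $W_i(x)=v_i(x)+d$, where $d=\max\{m-v_i(x),0\}$. If $g_i(x)\ge m$ then $d=0$, which gives the equality. By Assumption 1, every state $z$ that the chain visits from $x'$ has $V_i^*(z)\ge v_i(z)\ge v_i(x)$. Retiring at $z$, rather than never retiring, therefore gains $m-V_i^*(z)\le d$. So $W_i(x')\le V_i^*(x')+d$, and
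$$-c_i(x)+\gamma\,\mathbb EW_i(x')\le-c_i(x)+\gamma\,\mathbb EV_i^*(x')+d\le V_i^*(x)+d=W_i(x).\qquad\square$$

**Theorem 1** (Theorem 3 of Cavallo and Parkes). *Under Assumptions 1–4, the retained action of any agent with the highest index is optimal. Hence always activating such an agent is an optimal policy, however ties are broken.*

*Proof.* Fix a state $s^0$ and an agent $i$ with the highest index there. Take $m=g_i(s_i^0)$, and put
$$u_j=W_j-m\ge0,\qquad \Phi(s)=m+\sum_ju_j(s_j).$$
By (1), maximizing welfare from $s^0$ is the same as minimizing the expected discounted sum of the losses $\ell=\ell_\Phi$. These are
$$\begin{aligned}
\ell(s,\alpha_j)&=\big[W_j(s_j)-v_j(s_j)\big]+\sum_{k\ne j}u_k(s_k),\\
\ell(s,\beta_j)&=\big[W_j(s_j)+c_j(s_j)-\gamma\,\mathbb EW_j(s_j')\big]+(1-\gamma)\sum_{k\ne j}u_k(s_k).
\end{aligned}\tag{3}$$
By Lemma 1, all of them are nonnegative.

Let $\pi$ be any deterministic policy. We construct a policy $\pi'$ that begins with $i$'s retained action and loses no more than $\pi$. To compare them, draw in advance, independently for each agent, the sequence of states that repeated deliberation would produce. Write $x^0,x^1,\dots$ for $i$'s sequence.

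*First, $\pi'$ takes $i$'s retained action for as long as $i$'s index is at least $m$.* This run has no loss: the bracket in (3) vanishes by Lemma 1, and $u_j(s_j^0)=0$ for $j\ne i$ by (2). If the run ends in allocation or never ends, the total loss of $\pi'$ is zero. Otherwise it stops after $\tau\ge1$ deliberations, and $u_i(x^\tau)=0$ by (2).

*Then $\pi'$ replays $\pi$ from $s^0$, skipping the first $\tau$ uses of $\beta_i$.* It can do so because it has already seen their outcomes. Suppose that $\pi$ takes an unskipped action $a$ at time $t$, after $h$ uses of $\beta_i$. Then $\pi'$ takes $a$ at time $t+\tau-\min\{h,\tau\}\ge t$. If $h\ge\tau$, it does so in the same state. If $h<\tau$, then $a\ne\beta_i$, and the state differs only in having $x^\tau$ in place of $x^h$. This replacement cannot increase the loss of $a$ in (3), because
$$u_i(x^\tau)=0\le u_i(x^h)\qquad\text{and}\qquad v_i(x^\tau)\ge v_i(x^h).$$

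Thus each loss of $\pi'$ after the run is matched with a distinct loss of $\pi$ that is at least as large and comes no later. Since losses are nonnegative, the discounted loss of $\pi'$ is at most that of $\pi$ on almost every path. Taking $\pi$ optimal shows that $\pi'$ is optimal, and hence so is its first action. $\square$

## Results: Handling Selfish Agents

The following is the auction of Cavallo and Parkes.

**Mechanism 1** (Metadeliberation auction). In each period until allocation:

1. Each agent submits or updates a claim about its pruned chain and current state. The claim must be consistent with some model of the kind described above.
2. The center activates an agent $i$ with the highest index according to the claims $\hat s$.
3. If $\hat s_i$ is a deliberation state, $i$ is asked to deliberate and pays $(1-\gamma)V^*_{-i}(\hat s_{-i})$. Otherwise $i$ receives the resource and pays $V^*_{-i}(\hat s_{-i})$. No one else pays.

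By Theorem 1, the pruned chains suffice to determine $V^*_{-i}$.

**Theorem 2** (Theorem 4 of Cavallo and Parkes). *Under Assumptions 1–4, Mechanism 1 is optimal, incentive compatible and IR in a within-period ex post Nash equilibrium, and it never runs a deficit.*

*Proof.* Payments are nonnegative whatever the claims, and truthful play is optimal by Theorem 1.

Fix an agent $i$ and any history, with true current state $s^0$. Let the others be truthful from now on, and let $i$ follow any strategy. In each period, let $r$ be the social reward actually obtained. It is zero in an idle period, and at allocation it is the expected discounted net value that the winner goes on to extract.

Put $P(s)=V^*_{-i}(s_{-i})$. In every period, $i$'s payoff is $-\ell_P$:

- If $i$ is asked to deliberate, $P$ does not change, and both quantities equal $r-(1-\gamma)P(s)$.
- If $i$ receives the resource, both equal $r-P(s)$.
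- If $j\ne i$ is activated, then $j$ has the highest index in $I\setminus\{i\}$. Theorem 1, applied to those agents, gives $\ell_P=0$. Agent $i$'s payoff is also zero.

So (1), with $f=P$, gives
$$\text{expected utility of }i\;=\;\text{expected welfare}\;-\;P(s^0).\tag{4}$$

Expected welfare is at most $V^*(s^0)$, by (1) with $f=V^*$. Indeed, $\ell_{V^*}\ge0$ holds for the deviations as well: an idle period loses $(1-\gamma)V^*(s)\ge0$, and after winning $i$ extracts at most $V_i^*(s_i)\le V^*(s)$. Truthfulness attains $V^*(s^0)$ by Theorem 1. It therefore maximizes (4), and it yields $V^*(s^0)-V^*_{-i}(s^0_{-i})\ge0$. $\square$

**Example 1.** Let $\gamma=1/2$, with no costs. Agent 2 has the fixed value 3. Agent 1 has value 0, which one deliberation raises to 12 with probability $1/2$ and otherwise leaves at 0 for good. The indices are $g_1=4$ and $g_2=3$, so $m=\Phi(s^0)=4$.

Allocating to agent 2 at once loses 1. Running agent 1 first incurs that loss only on failure, and one period later. The expected discounted loss falls to $1/4$, and welfare is $15/4$. In the auction, agent 1 pays $3/2$ to deliberate and 3 if it wins. Its utility is $-\frac32+\frac14(12-3)=\frac{15}4-3$, as (4) requires.

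## Extensions: Multiple deliberation processes

Now let there be finitely many processes, each with its own state, cost and value, and together satisfying Assumptions 1–4. Theorem 1 applies unchanged, with processes in place of agents. Let $V^{*-i}$ be the optimal value when all of $i$'s processes are removed (zero if none remain).

If every process concerns its owner's value, use $V^{*-i}$ in place of $V^*_{-i}$ in Mechanism 1. The proof of Theorem 2 carries over. None of $i$'s processes affects $P=V^{*-i}$, and what $i$ can extract after winning is still at most $V^*(s)$.

### Strategic Deliberation

Finally, let each process $p$ have an *owner*, who runs it and bears its cost, and a *beneficiary*, who receives the resource if $p$ is chosen for allocation. The state $s_p$ includes information, such as a plan of use, that is worth $v_p(s_p)$ to the beneficiary. We make explicit a premise on which Cavallo and Parkes rely in their Example 2.

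**Assumption 5** (No fabrication). *Information that $i$ supplies to $j$ is worth at most the largest current value among $i$'s processes about $j$, or zero if there are none. A winner can obtain value only from the information supplied to it or from its own processes about itself.*

**Mechanism 2** (with cross-agent deliberation). Run Mechanism 1 on processes, charging the owner $i$ of the activated process and using $V^{*-i}$ in place of $V^*_{-i}$. If the process $p$ chosen for allocation has a beneficiary $j\ne i$, then in addition:

1. The center passes the information in $i$'s claim to $j$, who reports what it is worth.
2. The center pays that amount to $i$.
3. Agent $j$ pays the center the value that $i$ claimed for $p$.

**Theorem 3** (Theorem 5 of Cavallo and Parkes). *Under Assumptions 1–5, Mechanism 2 is optimal, incentive compatible and IR in a within-period ex post Nash equilibrium, and it runs no deficit when agents are truthful.*

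*Proof.* Repeat the proof of Theorem 2 with $P=V^{*-i}$. Two new cases arise, both at allocation.

- Agent $i$ owns the chosen process and another agent benefits. Let $r$ be the true worth of the information supplied. The beneficiary reports $r$, so $i$'s payoff is $r-P(s)$.
- Another agent owns the chosen process $p$ and $i$ benefits. Then $p$ has the highest index among the processes that $i$ does not own, so Theorem 1 gives $P(s)=v_p(s_p)$. This is what $i$ pays, whatever worth it reports. With $r$ the value that $i$ extracts, its payoff is again $r-P(s)$.

In both cases the payoff is $-\ell_P$. Also $r\le V^*(s)$, because by Assumption 5 some policy for the joint problem obtains at least $r$ from $s$. So (4) and the bound on welfare still hold, and truthful play attains the bound. This gives optimality, incentive compatibility and IR. Under truthful play the two additional transfers cancel, and the remaining payments are nonnegative. $\square$

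## Conclusion

For bounded, discounted deliberation under Assumptions 1–4, the guarantees of the metadeliberation auction follow from one telescoping identity applied to three functions. With $\Phi$, it makes losses nonnegative, so that the leading agent can safely go first. With $V^*_{-i}$, it identifies an agent's utility with welfare up to a constant. With $V^*$, it bounds the welfare of every deviation. Unlike the proofs of Whittle and Weber, this argument does not produce a formula for $V^*$, which the guarantees do not require.
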